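\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Cs}{C_{\mathrm{set}}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\mean}{mean}

\begin{document}
\title{Approaching the Capacity of Partial-Erasure Channels with LDPC Codes and Set Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the rates attainable over the $q$-ary partial erasure channel (QPEC) by the iterative decoder of Cohen and Cassuto, whose messages are sets of symbols. With probability $\varepsilon$ the channel replaces a symbol by $M$ candidates, and its capacity is $C=1-\varepsilon\log_qM$. For every prime power $q\ge3$ and every $M$, we prove that $\GF(q)$ low-density parity-check (LDPC) codes under set decoding achieve all rates below $1-\varepsilon\ln M/(\ln q-1)$. Run over extension fields, the same decoder achieves every fixed rate below $C$, for each fixed QPEC, in time linear in the code length. For $M=2$ we find the exact best design rate of bounded-degree, locally tree-like $\GF(q)$ codes in the density-evolution limit. It equals $C$ for even $q$, while for odd $q$ a constant loss per check is unavoidable. We also give two-sided bounds on the threshold of any fixed ensemble with degrees at least two. They meet as $q\to\infty$ with $\log_qM\to\alpha$, for all but countably many $\alpha\in(0,1]$.
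\end{abstract}

\section{Introduction}
When a multi-level memory cell is read quickly, the measurement may narrow the stored level down to a few candidates without identifying it. Cohen and Cassuto \cite{CC14} modeled this event by the \emph{$q$-ary partial erasure channel} (QPEC), and proved that its capacity is $C=1-\varepsilon\log_qM$. They also proposed a decoder for low-density parity-check (LDPC) codes that forms sumsets at check nodes and intersections at variable nodes. We call it the \emph{set decoder}. Their capacity theorem does not say which rates this decoder can reach. Its exact density evolution tracks $2^q-1$ sets \cite{CC16}, and the recursion on set sizes is in general an approximation that still requires the size distribution of a sumset. Bounds, estimates and numerical code designs appear in \cite{CC14,CC16,CCest}.

More is known for related problems. When the channel outputs affine subspaces and the edge labels are random matrices, iterative decoding approaches capacity as the dimension grows \cite{MU,TKS}. List message passing does so on the $q$-ary symmetric channel as $q\to\infty$ \cite{ZP}. For full belief propagation over $\GF(q)$, Lyu and He \cite{LH} recently proved that spatially coupled codes reach a potential threshold. These results do not cover set decoding of a general QPEC. Its output sets are usually not affine subspaces, and a sumset discards the multiplicities that belief propagation retains.

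Our main result is that, with suitable codes, the set decoder loses less than one of the $\ln q$ nats carried by a parity check. This holds for every field size and every $M$. As a consequence, the capacity theorem of \cite{CC14} remains true when the code must be an LDPC code over an extension field and the decoder must be the set decoder. The proof replaces each set by one real number, so that no sumset distribution is needed.

Section~\ref{model} defines the channel, the decoder and the achievable rates. Section~\ref{de} introduces the real-valued messages, and Section~\ref{rates} proves the main result. In Section~\ref{two} we determine the best design rate of tree-like codes for $M=2$, and show that the loss per check need not vanish as $q$ grows. Section~\ref{fixed} bounds the threshold of a fixed ensemble from both sides.

\section{The QPEC and Its Set Decoder}
\label{model}
\subsection{Channel model}
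Throughout, $q$ is a prime power. A \emph{list channel} maps $x\in\GF(q)$ to the set $Y=x+N$. Here $N$ is a random subset of $\GF(q)$ containing $0$, drawn independently of $x$ and afresh at each use. We write
\[
\sH=\E\ln|N|.
\]
In the QPEC with $2\le M\le q$, the set $N$ is $\{0\}$ with probability $1-\varepsilon$, and is otherwise a uniform $M$-set containing $0$. Thus $\sH=\varepsilon\ln M$, and the capacity \cite[Theorem 1]{CC14} is $C=1-\sH/\ln q$ symbols per use.

\subsection{Message passing}
A Tanner graph has $n$ variable nodes, $m$ check nodes, and a nonzero label $h_e$ on each edge $e$. Parallel edges are allowed. The design rate is $1-m/n$, and it is at most the actual rate. If $e$ is incident to variable node $i$, its variable-to-check message starts as $V_e^{(0)}=Y_i$. For $l\ge1$,
\begin{equation}
U_e^{(l)}=-h_e^{-1}\sum_{e'}h_{e'}V_{e'}^{(l-1)},\qquad
V_e^{(l)}=Y_i\cap\bigcap_{e''}U_{e''}^{(l)}.
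\end{equation}
Here and below, $e'$ runs over the other edges at the check node of $e$, and $e''$ over the other edges at its variable node. The sum is a sumset, and an empty sumset is $\{0\}$.

Node $i$ is \emph{resolved} after $\ell$ iterations if $Y_i$ and all its incoming sets $U_e^{(\ell)}$ intersect in a single symbol. Messages shrink with $l$ and always contain the stored symbol. Adding a codeword only translates them, so we may assume that the zero word was stored.

\subsection{Capacity under set decoding}
A sequence of labeled Tanner graphs with $n\to\infty$ is \emph{tree-like} if its degrees are bounded and it has $o(n)$ cycles of each fixed length. Call $R$ \emph{achievable} if for every $\delta>0$ there are an integer $\ell$ and a tree-like sequence of design rate at least $R$ in which the expected fraction of unresolved nodes after $\ell$ iterations is at most $\delta$. Let $\Cs$ be the supremum of the achievable $R$.

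This is the order of limits used in density evolution \cite{RU}. It covers regular, irregular and protograph ensembles, and coupled chains of any fixed length. It also yields codes that recover the entire word.

\begin{lem}
\label{block}
\emph{(Block decoding)} If $0<R<\Cs$, there are bounded-degree LDPC codes of rate at least $R$ and length $n\to\infty$ for which the set decoder recovers the whole codeword with probability tending to $1$, in $O(n)$ operations. In particular, $\Cs\le C$ for the QPEC.
\end{lem}
\begin{proof}
Choose $\gamma>0$ with $R+\gamma$ achievable. For $d\ge3$, the smallest nonempty stopping set of a random $(3,d)$-regular graph has linear size with probability tending to $1$ (see \cite{OVZ} or \cite[Theorem III.7]{LH}). Take $d>3/\gamma$. For some $\delta>0$ and all large $n$, we obtain a bounded-degree graph with at most $\gamma n$ checks whose erasure decoder corrects any $2\delta n$ erasures.

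Now take the tree-like sequence for $R+\gamma$ and $\delta$. Whether a node is resolved after $\ell$ iterations depends on a bounded neighborhood, so the number of unresolved nodes has variance $O(n)$. It is therefore at most $2\delta n$ with probability tending to $1$. Add the checks of the first graph. Additional checks only shrink the old messages, and the resolved nodes send singletons along all new edges. The new checks then resolve the remaining nodes.

Each message changes fewer than $q$ times. Updating a message only when one of its inputs changes thus takes $O(n)$ operations.
\end{proof}

\section{Decoding Analysis through Real-Valued Messages}
\label{de}
\subsection{Density-evolution equations}
We replace $V_e$ by a number $v_e\in[0,q-1]$ that accounts for its wrong symbols. We replace $U_e$ by a number $u_e\in[0,1]$ that accounts for the chance that it contains a given wrong symbol. At variable nodes,
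\begin{equation}
\label{var}
v_e^{(0)}=|Y_i|-1,\qquad v_e^{(l)}=(|Y_i|-1)\prod_{e''}u_{e''}^{(l)}.
\end{equation}
At check nodes we use one of two rules.
\begin{enumerate}
\item \textbf{Rule I (any list channel).}
\[
u_e^{(l)}=\min\left\{1,\frac{\prod_{e'}\bigl(1+v_{e'}^{(l-1)}\bigr)-1}{q-1}\right\}.
\]
\item \textbf{Rule II (the QPEC with $M=2$).} All messages lie in $\{0,1\}$. If $k$ of the inputs equal $1$, then $u_e^{(l)}$ is a fresh Bernoulli variable with mean
\[
p_k=\Pr\bigl(1\in\{0,a_1\}+\dots+\{0,a_k\}\bigr),
\]
where the $a_i$ are independent uniform nonzero elements.
\end{enumerate}
Note that $p_0=0$, that $p_k$ is nondecreasing, and that the target $1$ may be replaced by any nonzero element. Rule I is similar in spirit to the Bhattacharyya-parameter bounds for binary codes \cite{KM}, except that we do not average over the graph or the list sizes.

\begin{lem}
\label{dom}
On a computation tree with independent uniform nonzero labels, $\Pr(V_e^{(l)}\ne\{0\})\le\E v_e^{(l)}$ under either rule. Under Rule II equality holds.
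\end{lem}
\begin{proof}
For Rule I, condition on the tree and the channel outputs. We show by induction that $\E|V_e|\le1+v_e$ and that $\Pr(a\in U_e)\le u_e$ for every $a\ne0$. The inputs of a check are independent, and the size of a sumset is at most the product of the sizes. Hence $\E|U_e|\le\prod_{e'}(1+v_{e'})$. The label $h_e$ makes all nonzero symbols equally likely to lie in $U_e$, so
\[
\Pr(a\in U_e)=\frac{\E|U_e|-1}{q-1}\le u_e.
\]
The inputs of a variable node are also independent. Each of its $|Y_i|-1$ wrong symbols therefore survives with probability at most $\prod_{e''}u_{e''}$. This completes the induction, and Markov's inequality gives the claim.

For Rule II, suppose that $k$ inputs of a check have size $2$. Multiplication by the labels makes their nonzero elements independent and uniform. A given nonzero symbol thus lies in the output with probability $p_k$. By independence of the branches and induction, $|V_e|-1$ has the law of $v_e$.
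\end{proof}

\subsection{An inequality at the check nodes}
The following constants will measure how much the decoder gains from one check:
\begin{equation}
\kappa_q=\frac{q\ln q}{q-1}-1,\qquad \tau_q=\sum_{k\ge0}(1-p_k).
\end{equation}
We have $\kappa_q>0$ and $\ln q-1<\kappa_q<\ln q$.

A nonempty proper subset of $\GF(q)$ grows when $\{0,a\}$ is added to it, unless $a$ lies in its additive stabilizer. The stabilizer is a proper subgroup, so a uniform nonzero $a$ avoids it with probability at least $1/2$. Hence
\begin{equation}
\label{tail}
1-p_k\le\Pr\bigl(\mathrm{Bin}(k,1/2)<q-1\bigr),
\end{equation}
and $\tau_q$ is finite. Put $\kappa=\kappa_q$ under Rule I and $\kappa=\tau_q\ln2$ under Rule II.

\begin{lem}
\label{check}
For messages $\mathbf v=(v_1,\dots,v_d)$, let $u$ be the check output on $v_2,\dots,v_d$, and let $\varphi(\mathbf v)=\E[\ln(1+v_1u)\mid\mathbf v]$. Under either rule there is a symmetric Lipschitz function $b(\mathbf v)$, vanishing at the origin, with the following properties.
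\begin{enumerate}
\item[(a)] The function $b-\varphi$ is nondecreasing in $v_1$.
\item[(b)] Fix $\delta>0$. As $d\to\infty$, uniformly over i.i.d.\ $v_i$ of mean at least $\delta$,
\[
d\,\E(1-u)\to0,\qquad \E\Bigl[\sum_{i=1}^d\ln(1+v_i)-b(\mathbf v)\Bigr]\to\kappa.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For Rule I, put $y=1+v_1$, $\Pi'=\prod_{i\ge2}(1+v_i)$ and $\Pi=y\Pi'$. Define
\[
b(\mathbf v)=\int_1^{\Pi}\min\Bigl\{1,\frac{t-1}{q-1}\Bigr\}\frac{dt}{t}.
\]
Since $u\le1$ and $yu\le(\Pi-y)/(q-1)\le(\Pi-1)/(q-1)$, we get
\[
y\frac{\partial\varphi}{\partial v_1}=\frac{yu}{1+(y-1)u}\le\min\{1,yu\}\le y\frac{\partial b}{\partial v_1}.
\]
This proves (a). Next,
\[
\ln\Pi-b(\mathbf v)=\int_1^{\min\{\Pi,q\}}\frac{q-t}{q-1}\,\frac{dt}{t}\in[0,\kappa_q].
\]
When $\Pi'\ge q$, this quantity equals $\kappa_q$ and $u=1$. As $1/(1+v)\le1-v/q$ on $[0,q-1]$, we have
\[
\Pr(\Pi'<q)\le q\,\E[1/\Pi']\le q(1-\delta/q)^{d-1},
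\]
which proves (b).

For Rule II, put $k=\sum_iv_i$ and $b(\mathbf v)=(\ln2)\sum_{j=0}^{k-1}p_j$. Here $\varphi=(\ln2)v_1p_{k-v_1}$, so $b-\varphi$ does not depend on $v_1$. By \eqref{tail},
\[
\E(1-u)\le\Pr\bigl(\mathrm{Bin}(d-1,\delta/2)<q-1\bigr),
\]
which is exponentially small in $d$. Finally, $\sum_i\ln(1+v_i)-b=(\ln2)\sum_{j=0}^{k-1}(1-p_j)$. This increases to $\kappa$ with $k$, and $k$ stochastically dominates $\mathrm{Bin}(d,\delta)$.
\end{proof}

\section{Achievable Rates}
\label{rates}
\subsection{The coupled ensemble}
We use the spatially coupled ensemble of Kudekar, Richardson and Urbanke \cite{KRU}. Place $n_0$ variable nodes with $d_v$ sockets at each position $1,\dots,L$. Place $n_0d_v/d_c$ check nodes with $d_c$ sockets at each position $1,\dots,L+w-1$. On each side, split the sockets of every position uniformly at random into $w$ equal groups, numbered $0,\dots,w-1$. Match group $k$ of variable position $i$ uniformly to group $k$ of check position $i+k$. Delete the unmatched check sockets, and draw independent uniform nonzero labels. The design rate is $1-(d_v/d_c)(L+w-1)/L$.

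As $n_0\to\infty$, the expected number of cycles of each fixed length stays bounded. Neighborhoods of fixed depth converge in law to trees in which the edge offsets $k$ are independent and uniform.

Let $F(Z)$ be the law of the check output on $d_c-1$ independent inputs of law $Z$. Let $G(W)$ be the law of \eqref{var} on $d_v-1$ independent inputs of law $W$. A deleted socket acts as the input $0$. One iteration therefore updates the law $Z_i$ of the messages leaving variable position $i$ by
\begin{equation}
\label{coupled}
\bar Z_j=\frac1w\sum_{k=0}^{w-1}Z_{j-k},\quad W_j=F(\bar Z_j),\quad
\bar W_i=\frac1w\sum_{k=0}^{w-1}W_{i+k},\quad Z_i\leftarrow G(\bar W_i)\quad(1\le i\le L).
\end{equation}
For $1\le i\le L$, the initial $Z_i$ is the law of $|N|-1$. At all other positions, $Z_i$ is always the point mass $\pi_0$ at $0$. Both $F$ and $G$ are weakly continuous and preserve the stochastic order $\preceq$.

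\subsection{The loss per parity check}
Our analysis uses the one-sided chain and the shift argument of the potential method \cite{YJNP,KYMP}. Coupling was also used in \cite{JPN} to bring a suboptimal decoder close to capacity. Here the inequality of Lemma~\ref{check}(a) takes the place of an exact potential at the check nodes. We first record a linearization estimate, in which $\|\Delta\|$ denotes the total mass of $|\Delta|$ and powers of measures are product measures.

\begin{lem}
\label{lin}
Let $D\subset\mathbb R$ be compact, and let $g$ be a symmetric function on $D^d$ that is $K$-Lipschitz in each coordinate. Let $\mu\preceq\mu'$ be laws on $D$, let $\Delta=\mu'-\mu$, and let $\nu\in\{\mu,\mu'\}$. Then
\[
\Bigl|\int g\,\mathrm d(\mu')^{d}-\int g\,\mathrm d\mu^{d}-d\int g\,\mathrm d(\Delta\otimes\nu^{d-1})\Bigr|\le d^2K\|\Delta\|\,(\mean\mu'-\mean\mu).
\]
\end{lem}
\begin{proof}
Put $g_\Delta=\int g(x,\cdot)\,\Delta(\mathrm dx)$. A monotone coupling of $\mu$ and $\mu'$ gives $|g_\Delta|\le K(\mean\mu'-\mean\mu)$. By telescoping and symmetry, the difference of the first two integrals is
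\[
\sum_{j=0}^{d-1}\int g_\Delta\,\mathrm d\bigl((\mu')^{j}\otimes\mu^{d-1-j}\bigr).
\]
Each product measure here is within $(d-1)\|\Delta\|$ of $\nu^{d-1}$ in norm.
\end{proof}

\begin{thm}
\label{main}
\emph{(Rates achieved by set decoding)} Every list channel over $\GF(q)$ satisfies
\[
\Cs\ge1-\frac{\E\ln|N|}{\kappa_q}.
\]
For the QPEC with $M=2$, we also have $\Cs\ge1-\varepsilon/\tau_q$.
\end{thm}
\begin{proof}
The two claims read $\Cs\ge1-\sH/\kappa$, under Rules I and II respectively. Fix $R<1-\sH/\kappa$, a number $\delta>0$, and a rational $r$ with $\sH/\kappa<r<1-R$. We take $d_v=rd_c$, and choose $d_c$, $w$, $L$ and $\ell$ in this order.

\emph{Step 1: a monotone fixed point.} Run \eqref{coupled} with $L=\infty$. By monotonicity, its iterates dominate those for every finite $L$. Since $u\le1$, the first iteration decreases every $Z_i$ in the order $\preceq$, and hence so does every later iteration. The relation $Z_i\preceq Z_{i+1}$ holds initially and is preserved.

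The iterates thus converge to a fixed point that is nondecreasing in $i$. From now on $Z_i$ and $W_i$ refer to this fixed point. As $i\to\infty$, they converge to laws $Z_\infty$ and $W_\infty=F(Z_\infty)$.

\emph{Step 2: a telescoping sum.} Define the bilinear form
\[
\Phi(Z,W)=\iint\ln(1+vu)\,Z(\mathrm dv)\,W(\mathrm du),
\]
and put
\[
\sigma_i=\Phi(Z_i,\bar W_{i+1}-\bar W_i),\qquad \sigma_i'=\Phi(\bar Z_i-\bar Z_{i-1},W_i).
\]
We have $\bar W_{i+1}-\bar W_i=(W_{i+w}-W_i)/w$ and $\bar Z_i-\bar Z_{i-1}=(Z_i-Z_{i-w})/w$. Both differences have norm at most $2/w$, and
\[
\sigma_i+\sigma_i'=\frac1w\bigl[\Phi(Z_i,W_{i+w})-\Phi(Z_{i-w},W_i)\bigr].
\]
Since $\Phi(\pi_0,\cdot)=0$, it follows that
\begin{equation}
\label{tele}
\sum_{i=1}^J(\sigma_i+\sigma_i')=\frac1w\sum_{i=J-w+1}^J\Phi(Z_i,W_{i+w})\longrightarrow\Phi(Z_\infty,W_\infty)\quad\text{as }J\to\infty.
\end{equation}

\emph{Step 3: bounding the two parts.} The constants in $O(1/w)$ below depend only on $q$, $d_v$ and $d_c$. Let
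\[
\psi(u_1,\dots,u_{d_v})=\E\ln\Bigl(1+(|N|-1)\prod_ju_j\Bigr).
\]
This function is symmetric and Lipschitz, with values in $[0,\sH]$. For $i\ge1$, the fixed-point equation $Z_i=G(\bar W_i)$ gives
\[
\sigma_i=\int\psi\,\mathrm d\bigl((\bar W_{i+1}-\bar W_i)\otimes\bar W_i^{d_v-1}\bigr).
\]
Apply Lemma~\ref{lin} and sum over $i$. Both the integrals and the means telescope, so
\begin{equation}
\label{vside}
d_v\sum_{i=1}^J\sigma_i\le\sH+O(1/w).
\end{equation}
At the check nodes, $W_i=F(\bar Z_i)$ and $\bar Z_{i-1}\preceq\bar Z_i$. Lemma~\ref{check}(a) with $d=d_c$ therefore gives
\[
\sigma_i'=\int\varphi\,\mathrm d\bigl((\bar Z_i-\bar Z_{i-1})\otimes\bar Z_i^{d_c-1}\bigr)
\le\int b\,\mathrm d\bigl((\bar Z_i-\bar Z_{i-1})\otimes\bar Z_i^{d_c-1}\bigr).
\]
By Lemma~\ref{lin} again, and since $\bar Z_0=\pi_0$,
\begin{equation}
\label{cside}
d_c\sum_{i=1}^J\sigma_i'\le\int b\,\mathrm d\bar Z_J^{d_c}+O(1/w).
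\end{equation}
Combining \eqref{tele}--\eqref{cside}, we obtain
\begin{equation}
\label{area}
d_c\,\Phi(Z_\infty,W_\infty)-\int b\,\mathrm dZ_\infty^{d_c}\le\frac{\sH}{r}+O(1/w).
\end{equation}

\emph{Step 4: choosing the parameters.} Suppose that $\mean Z_\infty\ge\delta$. Concavity gives
\[
\ln(1+vu)\ge u\ln(1+v)\ge\ln(1+v)-(1-u)\ln q.
\]
For independent $v_i$ of law $Z_\infty$, the left side of \eqref{area} is thus at least
\[
\E\Bigl[\sum_{i=1}^{d_c}\ln(1+v_i)-b(\mathbf v)\Bigr]-d_c\,\E(1-u)\ln q.
\]
By Lemma~\ref{check}(b), this tends to $\kappa$ as $d_c\to\infty$, uniformly in $Z_\infty$ and hence in $w$. But $\kappa>\sH/r$. Taking $d_c$ large and then $w$ large contradicts \eqref{area}.

For these parameters, therefore, $\mean Z_i\le\mean Z_\infty<\delta$ for all $i$. Choose $L$ so that the design rate is at least $R$. By Step 1, after some number $\ell$ of iterations all $L$ laws of the finite chain have mean below $\delta$.

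A node that sends a singleton is resolved. By Lemma~\ref{dom}, the ensemble average of the unresolved fraction is at most $\delta+o(1)$. Markov's inequality, applied to this fraction and to the numbers of short cycles, yields a tree-like sequence with expected unresolved fraction at most $2\delta$. Since $\delta$ is arbitrary, $R$ is achievable.
\end{proof}

Only the sizes of the lists enter the first bound. This allows us to apply it to blocks of QPEC symbols as well.

\begin{cor}
\label{cap}
\emph{(Gap to the QPEC capacity)} Consider any QPEC.
\begin{enumerate}
\item[(a)] Codes over $\GF(q)$ satisfy $0\le C-\Cs\le\varepsilon/\ln q$. For $q\ge3$,
\begin{equation}
\label{gap}
\Cs\ge1-\frac{\varepsilon\ln M}{\ln q-1}=C-\frac{1-C}{\ln q-1}.
\end{equation}
\item[(b)] Let $s\ge2$, and store each symbol of $\GF(q^s)$ in $s$ cells. For every
\[
0<R<C-\frac{1-C}{s\ln q-1},
\]
there are bounded-degree LDPC codes over $\GF(q^s)$ of rate at least $R$ whose block failure probability under set decoding tends to $0$, with decoding time linear in the length. In particular, every rate below $C$ is attained for some fixed $s$.
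\end{enumerate}
\end{cor}
\begin{proof}
Inequality \eqref{gap} follows from Theorem~\ref{main} and $\kappa_q>\ln q-1$. If $\ln M\le\kappa_q$, the theorem gives
\[
(C-\Cs)\ln q\le\varepsilon\,\frac{\ln M}{\kappa_q}\,(\ln q-\kappa_q)\le\varepsilon.
\]
If $\ln M>\kappa_q$, treat partial erasures as full erasures. LDPC ensembles achieve every rate below $1-\varepsilon$ under iterative erasure decoding \cite{LMSS}, and the set decoder does at least as well. Hence $(C-\Cs)\ln q\le\varepsilon(\ln q-\ln M)\le\varepsilon$.

For (b), identify $\GF(q^s)$ with $\GF(q)^s$ through a basis. Then $s$ uses of the QPEC form a list channel with $N=N_1\times\dots\times N_s$ and $\sH=s\varepsilon\ln M$. A code of rate $R$ over $\GF(q^s)$ carries $R$ $q$-ary symbols per cell. Apply Theorem~\ref{main}, with $\kappa_{q^s}>s\ln q-1$, and then Lemma~\ref{block}.
\end{proof}

\section{Exact Formula for $M=2$}
\label{two}
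We next show that the second bound of Theorem~\ref{main} is optimal. We count the symbols that one check can resolve, as in the weight-pulling bound for generalized LDPC codes \cite{ZTK,HPGB}.

\begin{thm}
\label{exact}
\emph{(Capacity under set decoding for $M=2$)} For the QPEC with $M=2$,
\[
\Cs=1-\varepsilon/\tau_q.
\]
The upper bound applies to tree-like sequences with arbitrary nonzero labels.
\end{thm}
\begin{proof}
Only the upper bound remains. Fix a tree-like sequence and a number $\ell$ of iterations. For an edge $e$, let $t_e$ be the number of $l\in\{0,\dots,\ell-1\}$ with $V_e^{(l)}\ne\{0\}$. If $t_e>0$, the list at its variable node is $\{0,a_e\}$ with $a_e\neq0$, and $V_e^{(l)}=\{0,a_e\}$ for all $l<t_e$.

At each check, order the edges with $t_e>0$ by decreasing $t_e$, breaking ties by a fixed order. Call such an edge \emph{free} if
\[
-h_ea_e\notin\sum_{f\text{ before }e}\{0,h_fa_f\}.
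\]

Every partially erased node that becomes resolved has a free edge. To see this, let $l\le\ell$ be the first iteration in which one of its incoming sets $U_e^{(l)}$ omits its wrong symbol. Then $V_e^{(l-1)}\ne\{0\}$, so $t_e\ge l$. Each edge $f$ before $e$ has $t_f\ge l$, and so carries $\{0,a_f\}$ at iteration $l-1$. All the other inputs of the check contain $0$. If $e$ were not free, $U_e^{(l)}$ would contain $a_e$.

Now consider a check whose neighborhood of radius $2\ell$ is a tree. All but $o(n)$ checks are of this kind. Its incoming messages at iterations $0,\dots,\ell-1$ depend on disjoint branches. Multiply all lists in the branch of $e$ by a nonzero constant $c$. This preserves their joint law, leaves $t_e$ unchanged, and replaces $a_e$ by $ca_e$.

Conditionally on all the $t_e$ at this check, the $a_e$ are therefore independent uniform nonzero elements. An edge with $k$ predecessors is free with probability $1-p_k$, so the expected number of free edges at the check is at most $\tau_q$.

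If the expected unresolved fraction is at most $\delta$, we conclude that $(\varepsilon-\delta)n\le\tau_qm+o(n)$. Letting $n\to\infty$ and then $\delta\to0$ gives $\varepsilon\le\tau_q(1-R)$ for every achievable $R$.
\end{proof}

For example, when $q=3$ we have $p_1=1/2$ and $p_2=1$. Thus $\Cs=1-2\varepsilon/3$, whereas $C=1-\varepsilon\log_32$. Since $C=1-\varepsilon/\log_2q$ for $M=2$, it remains to compare $\tau_q$ with $\log_2q$.

\begin{prop}
\label{parity}
\emph{(Even and odd fields)} If $q$ is even, then $\tau_q=\log_2q$. If $q$ is odd, then $\tau_q\le\log_2q-1/4000$.
\end{prop}
\begin{proof}
Let $\mathbf a=(a_1,a_2,\dots)$ be as in the definition of $p_k$. Let $\beta_1,\beta_2,\dots$ be independent uniform bits, and put $S_k=\sum_{i\le k}a_i\beta_i$. With entropies in bits, set $\eta_k=H(\beta_{k+1}\mid S_{k+1},\mathbf a)$. Then
\[
H(S_{k+1}\mid\mathbf a)-H(S_k\mid\mathbf a)=I(\beta_{k+1};S_{k+1}\mid\mathbf a)=1-\eta_k.
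\]
For a nontrivial additive character $\chi$,
\[
\E\Bigl|\frac{1+\chi(a_i)}2\Bigr|^2=\frac12\Bigl(1-\frac1{q-1}\Bigr)\le\frac12.
\]
Each nontrivial Fourier coefficient of the law of $S_k$ given $\mathbf a$ thus has mean square at most $2^{-k}$. Hence $H(S_k\mid\mathbf a)\to\log_2q$, that is, $\sum_{k\ge0}(1-\eta_k)=\log_2q$.

Let $T=\{z\in\{0,1\}^{k+1}:\sum_ia_iz_i=0\}$, and let $f_k$ be the fraction of its vectors whose last coordinate is $1$. A vector $\beta\oplus z$ gives the same sum as $\beta$ exactly when $\sum_i(-1)^{\beta_i}a_iz_i=0$. These sign changes preserve the law of $\mathbf a$. Therefore $\eta_k=\E H_2(f_k)$, where $H_2$ is the binary entropy function. Also $\Pr(f_k>0)=p_k$, and so
\begin{equation}
\label{deficit}
\log_2q-\tau_q=\sum_{k\ge0}\E\bigl[(1-H_2(f_k))\,\mathbf 1\{f_k>0\}\bigr].
\end{equation}
For even $q$, the set $T$ is a binary linear space. Then $f_k\in\{0,1/2\}$, and every term vanishes.

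Let $q$ be odd. The terms of \eqref{deficit} are nonnegative and $1-H_2(1/3)>0.08$. It suffices to find one $k$ with $\Pr(f_k=1/3)\ge1/320$.

If $q\le9$, take $k=2$. The event $a_2=a_3=-a_1$ has probability at least $1/64$, and it gives $T=\{000,110,101\}$.

If $q\ge11$, choose $k\ge2$ with $\gamma=2^{k+1}/q\in(3/7,6/7]$. Consider the pairs $y,z\in\{0,1\}^{k+1}$ for which $(y_1,z_1)$ and $(y_2,z_2)$ are $(0,1)$ and $(1,1)$ in either order, and $(y_{k+1},z_{k+1})=(1,0)$. There are $2\cdot4^{k-2}$ such pairs. Each is linearly independent over $\GF(q)$. Since $1+1\notin\{0,1\}$, its span meets $\{0,1\}^{k+1}$ only in $\{0,y,z\}$.

For the moment let $(a_1,\dots,a_{k+1})$ be uniform on all of $\GF(q)^{k+1}$. Then $y,z\in T$ with probability $q^{-2}$. Given this, each vector outside their span lies in $T$ with probability $1/q$. Hence $\Pr(T=\{0,y,z\})\ge q^{-2}(1-\gamma)$.

These events are disjoint, and each gives $f_k=1/3$. Each also forces all $a_i\ne0$, because $T$ then contains no unit vector. Conditioning on nonzero $a_i$ can thus only increase their probabilities, and
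\[
\Pr(f_k=1/3)\ge\frac{\gamma^2(1-\gamma)}{32}\ge\frac{36}{343\cdot32}>\frac1{320}.\qedhere
\]
\end{proof}

For $M=2$ and even $q$, the set decoder therefore achieves capacity without a field extension. For $M=2$ and odd $q$,
\[
\frac{1-C}{4000\log_2q}\le C-\Cs\le\frac{1-C}{\ln q-1}.
\]
As a bound valid for all $q$ and $M$, the gap in \eqref{gap} is thus optimal up to a constant factor.

\section{Bounds on the Threshold of a Fixed Ensemble}
\label{fixed}
We return to the uncoupled ensembles of \cite{CC14}, with degree distributions $(\lambda,\rho)$ and uniform nonzero labels. Assume that the variable degrees lie in $[2,d_v]$ and the check degrees in $[2,d_c]$, where $d_c\ge3$. The threshold $\varepsilon_{\rm th}(q,M)$ is the supremum of the $\varepsilon\in[0,1]$ for which $\Pr(V_e^{(l)}\ne\{0\})\to0$ on the random computation tree.

For $\alpha\in(0,1]$, consider the following recursion on the same tree, in which the field plays no role. An unerased node always sends $\xi_e=0$, and a partially erased node starts with $\xi_e^{(0)}=\alpha$. Check nodes and partially erased nodes then send, respectively,
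\begin{equation}
\label{limit}
\zeta_e^{(l)}=\Bigl(1-\sum_{e'}\xi_{e'}^{(l-1)}\Bigr)^+,\qquad
\xi_e^{(l)}=\Bigl(\alpha-\sum_{e''}\zeta_{e''}^{(l)}\Bigr)^+.
\end{equation}
These are the rules for the normalized codimensions and dimensions of generic subspaces used in \cite{MU,TKS}. Let $\varepsilon^*(\alpha)$ be the supremum of the $\varepsilon\in[0,1]$ with $\E\xi_e^{(l)}\to0$. It is nonincreasing in $\alpha$, and $\varepsilon^*(1)$ is the ordinary erasure threshold. Although the QPEC messages are usually not subspaces, \eqref{limit} controls their threshold.

\begin{thm}
\label{thr}
\emph{(Two-sided threshold bounds)} Let $\alpha=\log_qM$ and $\delta_q=d_vd_c/\log_2q$. Then
\[
\varepsilon_{\rm th}(q,M)\ge\varepsilon^*(\min\{1,\alpha+\delta_q\}),
\]
and, if $\alpha>\delta_q$,
\[
\varepsilon_{\rm th}(q,M)\le\varepsilon^*(\alpha-\delta_q).
\]
Consequently, if $q\to\infty$ and $\log_qM$ tends to a continuity point $\alpha_0\in(0,1]$ of $\varepsilon^*$, then $\varepsilon_{\rm th}(q,M)\to\varepsilon^*(\alpha_0)$. All but countably many $\alpha_0$ are continuity points.
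\end{thm}
\begin{proof}
\emph{Lower bound.} Comparison with erasure decoding gives $\varepsilon_{\rm th}\ge\varepsilon^*(1)$, so assume $\alpha+\delta_q\le1$. Run Rule I alongside \eqref{limit} with parameter $\alpha+\delta_q$. We claim that $v_e\le q^{\xi_e}/2$ throughout.

This holds initially and at unerased nodes. If it holds for the inputs of a check, then $1+v_{e'}\le2q^{\xi_{e'}}$, and
\[
u_e\le\min\Bigl\{1,\frac1q\prod_{e'}(1+v_{e'})\Bigr\}\le2^{d_c-1}q^{-\zeta_e}.
\]
Since $q^{\delta_q}=2^{d_vd_c}$, a partially erased node then sends
\[
v_e\le2^{(d_v-1)(d_c-1)}q^{\alpha-\sum_{e''}\zeta_{e''}}\le q^{\xi_e}/2,
\]
as claimed.

If $\E\xi_e^{(l)}\to0$, then $x_l=\E v_e^{(l)}$ is at most $1$ for some $l$. From that point on, using $M/q\le q^{-\delta_q}$,
\[
x_{l+1}\le\frac{M-1}{q-1}\bigl((1+x_l)^{d_c-1}-1\bigr)\le q^{-\delta_q}2^{d_c-1}x_l\le x_l/2.
\]
Lemma~\ref{dom} gives the lower bound.

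\emph{Upper bound.} Fix the computation tree and the positions of the partial erasures. For a given message, draw the labels in its subtree, and store a uniform solution of the checks in that subtree. The symbol $X$ described by the message is then uniform.

Let $\mu$ be the posterior of $X$ given the labels and lists used to compute the message, and put $\theta=\E\|\mu\|_2$. The message contains the support of $\mu$. It is therefore a singleton with probability at most $\theta$.

At a check node we use the collision argument of the leftover hash lemma \cite{ILL}. The quantity $\|\mu\|_2^2$ is the probability that two independent draws from the product of the input posteriors have the same weighted sum. For two distinct draws, this has probability at most $1/(q-1)$ over the labels at the check. By Jensen's inequality and independence of the branches,
\begin{equation}
\label{thc}
\theta\le\prod_{e'}\theta_{e'}+(q-1)^{-1/2}.
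\end{equation}

At a variable node, the observations from the different branches are conditionally independent given $X$. An observation with transition law $P$ has
\[
\theta=\frac1q\sum_y\Bigl(\sum_xP(y|x)^2\Bigr)^{1/2}.
\]
Shifting the input of a branch by $a$ only permutes its outputs: one adds to its lists a solution of its checks in which $X=a$. Such a solution exists because all check degrees are at least $2$. Combining an observation $P_1$ with a branch $P_2$ therefore gives, for every $a$,
\[
\theta_{12}=\frac1q\sum_{y_1,y_2}\Bigl(\sum_xP_1(y_1|x)^2P_2(y_2|x+a)^2\Bigr)^{1/2}.
\]
Averaging over $a$ and using concavity of the square root, we get $\theta_{12}\le\sqrt q\,\theta_1\theta_2$. The list of a partially erased node has $\theta=M^{-1/2}$, so the message sent by that node satisfies
\begin{equation}
\label{thv}
\theta\le\min\Bigl\{1,\;M^{-1/2}\prod_{e''}\bigl(\sqrt q\,\theta_{e''}\bigr)\Bigr\}.
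\end{equation}

Run \eqref{limit} with parameter $\alpha-\delta_q$. We claim that every variable-to-check message has $\theta\le q^{-\xi_e/2}$. This holds initially and at unerased nodes. If it holds for the inputs of a check, then \eqref{thc} shows that the output has $\sqrt q\,\theta\le(1+\sqrt2)q^{\zeta_e/2}$. The claim now follows from \eqref{thv}, because $(1+\sqrt2)^{2(d_v-1)}\le8^{d_v}\le q^{\delta_q}$.

Averaging over the tree and the erasure positions gives
\[
\Pr\bigl(|V_e^{(l)}|=1\bigr)\le\E q^{-\xi_e^{(l)}/2}.
\]
If the left side tends to $1$, then $\E\xi_e^{(l)}\to0$. This proves the upper bound. The last assertions follow from $\delta_q\to0$ and the monotonicity of $\varepsilon^*$.
\end{proof}

For comparison, the Cauchy--Davenport upper bound of \cite{CC14} equals $1$ whenever $2M\le q$ and $(d_c-1)(M-1)<q-1$. Indeed, each iteration of its recursion then multiplies the mean number of wrong symbols by at most $(d_c-1)(M-1)/(q-1)$. This is the case for all large $q$ when $\log_qM\to\alpha_0<1$.

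\section{Conclusion}
In this paper, we showed that set message passing, with suitable LDPC codes, loses less than one nat per parity check on every list channel. Over extension fields it therefore achieves the capacity of every QPEC. The decoding time is linear in the length, though its constant grows with the degrees and the field size. For $M=2$ we found the best design rate of tree-like codes, and for fixed ensembles we found the large-field threshold outside a countable set of exponents. The exact value of $\Cs$ for $3\le M<q$ remains open. Our converse also leaves open graphs with many short cycles, and decoding with a number of iterations that grows with the length.

\end{document}
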